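# Tractable and Intractable Gate Sets for Generalized Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized circuits are known to be PPAD-complete for several particular sets of gates. In this paper, we classify all finite sets of continuous gates on $[0,1]$, in the model where each node truncates its value to an interval of its own. Exactly one of two cases occurs. In the first case, three fixed formulas simulate a NOR gate and two threshold gates, and finding an $\varepsilon$-approximate solution is PPAD-complete for all sufficiently small constant $\varepsilon$. In the second case, no such formulas exist, and an $\varepsilon$-approximate solution can be found in linear time for every fixed $\varepsilon>0$. If circuits may also shift values by constants, the criterion becomes explicit. The problem is then tractable if the gates are all nondecreasing, all nonexpansive, or all dependent on at most one argument, and it is PPAD-complete otherwise. We also show that for Lipschitz gates, PPAD-hardness at inverse-polynomial precision implies PPAD-hardness at constant precision, unless PPAD has polynomial-size circuits.

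## 1 Introduction

Many hardness proofs for approximate equilibria start from generalized circuits (Chen, Deng and Teng, 2009). Such a circuit is a network of gates, possibly with cycles, and the task is to give each node a value in $[0,1]$ so that every gate is correct up to an error $\varepsilon$. For the standard gates, Rubinstein (2018) proved PPAD-completeness for a small constant $\varepsilon$. Deligkas, Fearnley, Hollender and Melissourgos (2024) reached every $\varepsilon<1/10$ through their PURE-CIRCUIT problem, and Kanellopoulos and Melissourgos (2026) located the exact threshold at $1/6$.

Less is known about the role of the gates. Schuldenzucker and Seuken (2019) showed that the Boolean gates can be simulated by the others, and they proposed the study of sub-classes of generalized circuits. Filos-Ratsikas, Giannakopoulos, Hollender, Lazos and Poças (2023) showed that truncated addition and $1-x$ already give hardness. Deligkas et al. (2024) showed that certain weakenings of their own gates make the problem easy. Each of these results concerns specific gates. An application, however, brings its own gates, such as the best-response functions of its agents. If these gates cannot simulate the standard ones, the known results give neither a hardness proof nor an algorithm.

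In this paper, we prove a dichotomy for arbitrary finite sets of continuous gates. We let each node truncate its value to a *range*, which is an interval specified in the input. Ranges model constants, capacities and action sets. We call a gate set *expressive* if formulas made from its gates and from truncations can simulate a NOR gate and two threshold gates. Expressive gate sets are PPAD-complete for small constant $\varepsilon$, by a direct reduction from PURE-CIRCUIT (Section 3). Our main contribution is the converse: every other gate set admits a linear-time algorithm for every fixed $\varepsilon>0$ (Section 4). This is an analogue, for approximate fixed points, of the dichotomy of Schaefer (1978) for satisfiability. Ranges play the part that lists play in conservative constraint satisfaction (Bulatov, 2011).

We then consider circuits that may also shift values by constants. Here there are just three reasons for tractability: all gates are nondecreasing, all are nonexpansive in the maximum norm, or each depends on at most one argument. Every other finite set of continuous gates is PPAD-complete for small constant $\varepsilon$. In this setting, hardness can be established without designing any gadget (Section 5).

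The dichotomy also connects notions of hardness that required separate proofs in prior work. For Lipschitz gates, hardness at inverse-polynomial precision implies hardness at constant precision, unless PPAD has polynomial-size circuits. Under the PCP-for-PPAD conjecture, every expressive gate set remains hard when a small constant fraction of the gates may fail (Section 6).

Our algorithm keeps an interval at each node and shrinks these intervals to points. One of its steps replaces intervals by their *centers*. This idea underlies the fixed-point theorem of Kirk (1965), and Khamsi and Pouzet (2020) developed it for general binary relations. Relations preserved by operations, including relations with centers, are also standard tools in constraint satisfaction (Bulatov, 2017; Zhuk, 2020). The new ingredient is Proposition 2. It shows that when the algorithm is stuck and no centers exist, either each gate effectively reads one input or the gate set is expressive.

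## 2 Preliminaries: Generalized Circuits over a Gate Set

A *gate* is a continuous function $f:[0,1]^k\to[0,1]$ with $k\ge1$. A *gate set* $\Gamma$ is a set of gates that includes the copy gate $f(x)=x$. Unless stated otherwise, intervals are closed, nonempty and contained in $[0,1]$. An interval is *nondegenerate* if it is not a point, and a *box* is a product of intervals. We write $\langle a,b\rangle$ for the interval with endpoints $a$ and $b$, in either order. The *truncation* $[x]_I$ is the point of the interval $I$ nearest to $x$, and $[x]:=[x]_{[0,1]}$.

A *$\Gamma$-circuit* $C$ has $n$ nodes. Each node $v$ has a gate $f_v\in\Gamma$, a list of input nodes $u_1,\dots,u_k$, and a *range* $I_v$ with rational endpoints.[^1] Cycles and repeated inputs are allowed. A node whose range is a point is a constant. An *$\varepsilon$-solution* assigns a value $x[v]\in[0,1]$ to each node such that

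$$\Big|\,x[v]-\big[f_v(x[u_1],\dots,x[u_k])\big]_{I_v}\Big|\le\varepsilon\qquad\text{for all }v.$$

We denote the problem of finding one by $\varepsilon$-GCIRCUIT$(\Gamma)$. This solution concept is monotonic in the sense of Schuldenzucker and Seuken (2019): a solution remains a solution when $\varepsilon$ grows. The standard comparison and Boolean gates are relations, so our model covers them only through continuous versions.

The set $\Gamma$ is fixed, and "$\varepsilon\ll1$" means that $\varepsilon$ is a positive constant below a threshold that depends on $\Gamma$. We write $|C|$ for the encoding length of $C$ and measure time on a random-access machine.

We do not assume that gates are computable, since for fixed $\varepsilon$ only a finite table of approximate values is needed. Accordingly, "in PPAD" means polynomial-time reducible to END-OF-LINE. For finite $\Gamma$ and fixed $\varepsilon$, our problem is in PPAD. To see this, replace each gate by a rational piecewise-linear function within $\varepsilon/2$ of it. The task becomes an approximate fixed-point problem for a polynomial-time computable Lipschitz map of the cube, which is in PPAD (Etessami and Yannakakis, 2010).

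A *term* is a function given by a finite formula built from variables, gates of $\Gamma$, and truncations with arbitrary real endpoints. In particular, all constants are terms.

[^1]: Node-specific bounds also appear in the GCIRCUIT+ problem of Deligkas, Fearnley, Hollender and Melissourgos (2026). With the standard gates, they can be simulated using constants and subtraction.

## 3 Expressive Gate Sets Are PPAD-Complete

We call $\Gamma$ *expressive* if there are thresholds $0<s<m<t<1$ and terms $N(x,y)$, $P(x)$ and $Q(x)$ that satisfy Table 1 for all $x,y\in[0,1]$. Values up to $s$ represent FALSE and values from $t$ upwards represent TRUE. The term $N$ is a NOR gate. The terms $P$ and $Q$ are threshold gates whose unconstrained regions, $(s,m)$ and $(m,t)$, are disjoint.

**Table 1** Conditions on the three terms of an expressive gate set.

| Term | Value is $<s$ if | Value is $>t$ if |
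|---|---|---|
| $N(x,y)$ | $x\ge t$ or $y\ge t$ | $x\le s$ and $y\le s$ |
| $P(x)$ | $x\le s$ | $x\ge m$ |
| $Q(x)$ | $x\le m$ | $x\ge t$ |

We can now state our main result.

**Theorem 1.** *Let $\Gamma$ be a finite gate set.*

1. *If $\Gamma$ is expressive, then $\varepsilon$-GCIRCUIT$(\Gamma)$ is PPAD-complete for $\varepsilon\ll1$.*
2. *If $\Gamma$ is not expressive, then for every fixed $\varepsilon>0$, $\varepsilon$-GCIRCUIT$(\Gamma)$ can be solved in time $O(|C|)$. If the gates are also Lipschitz, one algorithm solves it for all $\varepsilon$ in time $|C|\cdot\mathrm{poly}(1/\varepsilon)$, given $\mathrm{poly}(1/\varepsilon)$ bits of advice that depend only on $\Gamma$ and $\varepsilon$.*

For the first part, we use PURE-CIRCUIT. An instance consists of nodes and gates, where the nodes of each gate are distinct and each node is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ to the nodes, subject to two kinds of constraints:

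- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if at least one input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2024, Theorem 2.1).

**Proposition 1.** *If $\Gamma$ is expressive, then $\varepsilon$-GCIRCUIT$(\Gamma)$ is PPAD-hard for $\varepsilon\ll1$.*

*Proof.* Turn the formulas for $N$, $P$ and $Q$ into acyclic circuits. Each gate becomes a node with range $[0,1]$, and each truncation becomes a copy node with the corresponding range. The output of such a circuit depends continuously on its inputs, on the endpoints of its ranges, and on the errors made at its nodes. Table 1 consists of strict inequalities on compact sets. Hence there is an $\varepsilon_0>0$ such that they still hold when all endpoints move by at most $\varepsilon_0$ and all errors are at most $\varepsilon_0$. Fix rational endpoints accordingly, and let $\varepsilon\le\varepsilon_0$.

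Given a PURE-CIRCUIT instance, compute the output of each NOR gate by a copy of the circuit for $N$. Compute the two outputs of each PURIFY gate by copies of the circuits for $P$ and $Q$. In an $\varepsilon$-solution, read values $\le s$ as $0$, values $\ge t$ as $1$, and other values as $\bot$. By Table 1, the NOR constraints hold, and PURIFY gates copy inputs in $\{0,1\}$. Finally, the input of a PURIFY gate is either $\ge m$, in which case the first output reads $1$, or $\le m$, in which case the second reads $0$. □

## 4 All Other Gate Sets Are Tractable

To prove the second part of Theorem 1, we must turn the absence of three formulas into an algorithm. We first derive a sufficient condition for expressiveness. We then show what structure remains when this condition fails, and finally we use that structure to solve circuits.

### 4.1 Compatible Relations

A relation $R\subseteq[0,1]^2$ is *compatible* if it is reflexive and preserved by all gates and truncations. That is, for each such function $f$,

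$$(x_i,y_i)\in R\text{ for all }i\quad\Longrightarrow\quad (f(x),f(y))\in R.$$

All terms then preserve $R$. By truncating, we obtain the following property, which we use throughout:

$$\text{for }a\le c\le d\le b:\qquad (a,b)\in R\Rightarrow(c,d)\in R,\qquad (b,a)\in R\Rightarrow(d,c)\in R.\tag{1}$$

We say that $R$ *contains* an interval $B=[a,b]$ if $B\times B\subseteq R$. By (1), this holds exactly when $(a,b)$ and $(b,a)$ are in $R$. The *center* of $B$ is

$$Z_R(B):=\{z\in B:(z,w)\in R\text{ for all }w\in B\}.$$

By (1), the center is convex, though it may be empty or not closed. It equals $B$ exactly when $R$ contains $B$.

If $R$ is compatible, then so is its topological closure $\overline R$, because gates are continuous. So is

$$R^*:=\{(x,y):(z,x)\in R\text{ and }(z,y)\in R\text{ for some }z\},$$

because we can apply each function to the witnesses $z$ as well. The relation $R^*$ is symmetric, and $R\subseteq R^*$ by reflexivity.

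A *congruence* is a compatible equivalence relation $\equiv$ that is topologically closed and has more than one class. By (1), its classes are closed intervals. They form a complete linear order with endpoints, and between any two classes lies the class of a rational number. By Cantor's characterization of the real line, this order is isomorphic to $[0,1]$. Hence there is a nondecreasing surjection $\pi:[0,1]\to[0,1]$ with

$$\pi(x)=\pi(y)\iff x\equiv y.$$

Like every nondecreasing surjection between intervals, $\pi$ is continuous. We call it the *quotient map*.

### 4.2 Finding a NOR Gate

The NOR gate in Table 1 must respond to one TRUE input whatever the other input is. The next lemma shows that a weak form of this behavior occurs in every continuous function that depends on two arguments. The *corner at $(x_0,y_0)$ facing $(x_1,y_1)$* is the set

$$\big(\{x_0\}\times\langle y_0,y_1\rangle\big)\cup\big(\langle x_0,x_1\rangle\times\{y_0\}\big).$$

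**Lemma 1.** *Let $h$ be a continuous real function on a box that depends on at least two arguments. Then we can fix all but two arguments so that, for some corner $\Lambda$ facing a point $(x_1,y_1)$ in the remaining rectangle, $h(x_1,y_1)\notin h(\Lambda)$.*

*Proof.* We first reduce to two arguments. Suppose that every restriction to two arguments depends on at most one of them. WLOG, $h(\cdot,y)$ is nonconstant in the first argument for some tuple $y$. Let $y'$ differ from $y$ only in argument $j$. The restriction to arguments $1$ and $j$ depends on the first, so $h(\cdot,y')=h(\cdot,y)$. Changing one coordinate at a time, we find that $h$ depends only on its first argument, a contradiction.

So let $h(x,y)$ depend on both arguments, and suppose that

$$h(x_1,y_1)\in h(\Lambda)\quad\text{whenever }\Lambda\text{ is a corner facing }(x_1,y_1).\tag{2}$$

Choose $x',x'',y'$ and $c$ with $h(x',y')<c<h(x'',y')$. Let $x_c$ be the first point on the way from $x'$ to $x''$ with $h(x_c,y')=c$. We claim that $h(x_c,y)=c$ for all $y$.

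Call $y$ *good* if $h(x',\cdot)<c$ on $\langle y',y\rangle$. Let $y$ be good and let $x\in\langle x',x_c\rangle$ with $x\ne x_c$. We have $h<c$ on the corner at $(x',y')$ facing $(x,y)$, so $h(x,y)<c$ by (2). By continuity, $h(x_c,y)\le c$. If this inequality were strict, we would have $h<c$ on the corner at $(x',y)$ facing $(x_c,y')$, contrary to (2). Thus the claim holds for good $y$.

Suppose that some $y$ is not good. Let $y_c$ be the first point on the way from $y'$ to $y$ with $h(x',y_c)=c$. By the previous paragraph and continuity, $h=c$ on $\{x_c\}\times\langle y',y_c\rangle$. Exchanging the roles of the coordinates, we also get $h=c$ on $\langle x',x_c\rangle\times\{y_c\}$. These two segments form a corner facing $(x',y')$, where $h<c$. This contradicts (2) and proves the claim.

Taking two values of $c$, we obtain two vertical lines on which $h$ has different constant values. Since $h$ also depends on $y$, the same argument gives a horizontal line on which $h$ is constant. This line meets both vertical lines, a contradiction. □

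To turn this weak gate into $N$, we need to amplify differences. Given a congruence $\equiv$, call an interval $I$ *reachable* if for all $c\not\equiv d$ in $[0,1]$ and all $a,b\in I$, there is a unary term $q$ with $q(c)\equiv a$ and $q(d)\equiv b$. Points are always reachable.

**Lemma 2.** *Let $\equiv$ be a congruence with quotient map $\pi$, and let $f$ be a gate. If $\pi\circ f$ depends on at least two arguments on some product of reachable intervals, then $\Gamma$ is expressive.*

*Proof.* For $a,b,c,d,q$ as in the definition of reachability, define the *ramp from $(c,d)$ to $(a,b)$* as the term

$$\rho(x):=\big[\,q([x]_{\langle c,d\rangle})\,\big]_{\langle a,b\rangle}.$$

Its values lie in $\langle a,b\rangle$. We have $\rho(x)\equiv a$ if $[x]_{\langle c,d\rangle}=c$, and $\rho(x)\equiv b$ if $[x]_{\langle c,d\rangle}=d$.

Apply Lemma 1 to $\pi\circ f$. We obtain a binary term $g$, reachable intervals $I$ and $J$, and a corner $\Lambda\subseteq I\times J$ at $(x_0,y_0)$ facing $(x_1,y_1)$, such that $w:=g(x_1,y_1)$ is not equivalent to any point of $g(\Lambda)$. The set $g(\Lambda)$ is a closed interval. Let $w'$ be its point nearest to $w$.

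Since $(x_0,y_1)\in\Lambda$, compatibility gives $x_0\not\equiv x_1$. So $\pi$ is nonconstant on $I$, and we can choose pairwise inequivalent points $a<s<m<t<b$ in $I$. Every number equivalent to $a$ is below $s$, and every number equivalent to $b$ is above $t$.

Let $P$ be the ramp from $(s,m)$ to $(a,b)$, and let $Q$ be the ramp from $(m,t)$ to $(a,b)$. These satisfy Table 1. Next, let $\rho_1$ be the ramp from $(s,t)$ to $(x_1,x_0)$, let $\rho_2$ be the ramp from $(s,t)$ to $(y_1,y_0)$, and let $\rho_3$ be the ramp from $(w',w)$ to $(a,b)$. Define

$$N(x,y):=\rho_3\big(g(\rho_1(x),\rho_2(y))\big).$$

- If $x,y\le s$, then $N(x,y)\equiv\rho_3(g(x_1,y_1))\equiv b$.
- If $x\ge t$, then $N(x,y)\equiv\rho_3(g(x_0,\rho_2(y)))\equiv a$, because $(x_0,\rho_2(y))\in\Lambda$.
- If $y\ge t$, then $N(x,y)\equiv a$ in the same way.

Thus $N$ satisfies Table 1 as well. □

### 4.3 The Structure of Amplifying Families

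We now describe the situations in which our algorithm will be unable to shrink any single interval. Let $\mathcal B$ be a finite family of nondegenerate intervals. A *$\mathcal B$-box* is a box whose factors are members of $\mathcal B$ or points. We call $\mathcal B$ *amplifying* if for each $[a,b]\in\mathcal B$, there are a gate $f$ and two points $x,y$ of a common $\mathcal B$-box with

$$f(x)<a\quad\text{and}\quad f(y)>b.\tag{3}$$

A finite union of amplifying families is amplifying.

**Proposition 2.** *Suppose that $\Gamma$ is not expressive, and let $\mathcal B$ be a nonempty amplifying family. Then there is a compatible relation $R$ that fails to contain some member of $\mathcal B$ and has one of the following properties.*

- **(C)** *Every member of $\mathcal B$ has a nonempty center.*
- **(U)** *$R$ is a congruence with quotient map $\pi$, and for every gate $f$, the function $\pi\circ f$ depends on at most one argument on each $\mathcal B$-box.*

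*Proof.* Call a compatible relation *large* if it contains every member of $\mathcal B$. Assume that every compatible relation with property (C) is large, since otherwise we are done. We begin with two facts about an arbitrary compatible relation $R$.

*(i) If $R^*$ is large, then $R$ is large.* Let $[a,b]\in\mathcal B$. There is a $z$ with $(z,a),(z,b)\in R$. After truncating to $[a,b]$, we may assume $z\in[a,b]$. By (1), $z$ lies in the center of $[a,b]$. So $R$ has property (C), and it is large by assumption.

*(ii) If $\overline R$ is large, then $R$ is large.* For $[a,b]\in\mathcal B$, the relation $R$ has pairs arbitrarily close to $(a,b)$ and to $(b,a)$. By (1), it includes every pair of interior points of $[a,b]$. Now fix a member of $\mathcal B$ and take $f,x,y$ as in (3). The inequalities are strict, so we may move the coordinates of $x$ and $y$ into the interiors of all nondegenerate factors of the box. Then $(x_i,y_i)$ and $(y_i,x_i)$ are in $R$ for all $i$. Hence $(f(x),f(y))$ and $(f(y),f(x))$ are in $R$, and $R$ contains the member by (1).

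Consider the symmetric compatible relations that are not large. Equality is one of them. The union of a chain of such relations is again one of them, because gates have finitely many arguments and largeness is witnessed by finitely many pairs. By Zorn's lemma, there is a maximal one, $\theta$. By (i), (ii) and maximality, $\theta^*=\theta=\overline\theta$. So $\theta$ is transitive and closed. As it is not large, it is a congruence, and we write it as $\equiv$.

We claim that every $B\in\mathcal B$ is reachable. Let $c\not\equiv d$. Let $R$ consist of all pairs

$$\big(p(c,x_1,\dots,x_r),\ p(d,y_1,\dots,y_r)\big),$$

where $r\ge0$, $p$ is a term, and $x_i\equiv y_i$ for all $i$. This relation is compatible, since we can compose terms and concatenate their lists of arguments. It includes $\theta$ and the pair $(c,d)$. Thus $R^*$ is a symmetric compatible relation strictly larger than $\theta$. By maximality $R^*$ is large, and by (i) so is $R$.

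Therefore any $(a,b)\in B\times B$ has the displayed form. The unary term $q(z):=p(z,x_1,\dots,x_r)$ satisfies $q(c)=a$ and $q(d)\equiv b$, which proves the claim. Since $\Gamma$ is not expressive, Lemma 2 shows that $\theta$ has property (U). □

### 4.4 The Algorithm

Let $\Gamma$ be finite and not expressive. WLOG, $\varepsilon$ is the reciprocal of an integer. Let $\eta:=\varepsilon/5$. Choose an integer $L\ge1/\eta$ such that every gate changes by at most $\eta$ when each of its arguments changes by at most $1/L$. The *grid* consists of the multiples of $1/L$, and a *grid interval* has its endpoints on the grid.

For each gate $f$, fix a table $\hat f$ of multiples of $\eta$ with $|\hat f-f|\le\eta$ at all grid points. Round the endpoints of all ranges to the grid. This changes each constraint by at most $\eta$, so it suffices to find a $4\eta$-solution of the rounded circuit. From now on, $I_v$ denotes the rounded range.

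A grid interval $[a,b]\subseteq I_v$ is *safe for $v$ on a box $X$* if all grid points $x\in X$ satisfy

$$\big(a=\min I_v\ \text{ or }\ \hat f_v(x)\ge a-3\eta\big)\quad\text{and}\quad\big(b=\max I_v\ \text{ or }\ \hat f_v(x)\le b+3\eta\big).$$

Safety is preserved when $X$ shrinks, and it can be tested in time $\mathrm{poly}(L)$.

A *state* assigns a grid interval $B_v\subseteq I_v$ to each node. For a node $v$ with inputs $u_1,\dots,u_k$, let $X_v:=B_{u_1}\times\dots\times B_{u_k}$. The state is *safe* if each $B_v$ is safe for $v$ on $X_v$. The initial state $B_v=I_v$ is safe, and a safe state that consists of points is a $4\eta$-solution. We therefore need to shrink the intervals while keeping the state safe.

The simplest way to do so is *trimming*. It replaces a nondegenerate $B_v=[a,b]$ by $[a+1/L,b]$ or $[a,b-1/L]$, provided that the new interval is safe for $v$ on $X_v$. We call a safe state *stuck* if no node can be trimmed.

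**Lemma 3.** *In a stuck state, the nondegenerate intervals $B_v$ form an amplifying family, and each of them satisfies $B_v\subseteq f_v(X_v)$.*

*Proof.* Let $B_v=[a,b]$ with $a<b$. Since $[a,b]$ is safe and $[a+1/L,b]$ is not, some $x\in X_v$ has $\hat f_v(x)<a+1/L-3\eta$. Hence $f_v(x)<a$. Likewise, $f_v(y)>b$ for some $y\in X_v$. This is (3), and the inclusion follows because $X_v$ is connected. □

In a stuck state, we will use Proposition 2 to shrink many intervals at once. The resulting sets must be rounded to the grid. For a nonempty convex set $Z\subseteq[0,1]$, let $\lfloor Z\rfloor$ be the convex hull of the grid points in $Z$. If there are none, let it be the largest grid point below $Z$. Every point of $Z$ is within $1/L$ of $\lfloor Z\rfloor$, and vice versa. If $Z$ is a subset of a grid interval $B$, then $\lfloor Z\rfloor\subseteq B$, with equality exactly when $Z=B$.

**Lemma 4.** *Consider a safe state and a node $v$ with inputs $u_1,\dots,u_k$. Let $Z\subseteq B_v$ and $Z_j\subseteq B_{u_j}$ be nonempty convex sets such that $[f_v(z)]_{B_v}\in Z$ for all $z\in\prod_j Z_j$. Then $\lfloor Z\rfloor$ is safe for $v$ on $\prod_j\lfloor Z_j\rfloor$.*

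*Proof.* Let $B_v=[a,b]$ and $\lfloor Z\rfloor=[a',b']$. If $a'=a$, the condition at the lower endpoint is inherited from $B_v$. Otherwise, $a\notin Z$. Given a grid point $x\in\prod_j\lfloor Z_j\rfloor$, choose $z\in\prod_jZ_j$ with $\|x-z\|_\infty\le1/L$. Since $[f_v(z)]_{B_v}>a$, we have

$$f_v(z)\ge[f_v(z)]_{B_v}\ge a'-1/L.$$

Hence $\hat f_v(x)\ge f_v(z)-2\eta\ge a'-3\eta$. The same argument applies at the upper endpoint. □

*Proof of Theorem 1.* Part 1 follows from Proposition 1 and membership in PPAD. For part 2, we first fix a sequence of relations that does not depend on the circuit.

Let $\mathcal D_1$ be the family of all nondegenerate grid intervals. Given $\mathcal D_i$, let $\mathcal A_i$ be the union of its amplifying subfamilies. If $\mathcal A_i$ is empty, stop and put $M:=i$. Otherwise, let $R_i$ be a relation given by Proposition 2 for $\mathcal A_i$, and let $\mathcal D_{i+1}$ consist of the members of $\mathcal D_i$ that $R_i$ contains. The families $\mathcal D_i$ decrease strictly, so $M\le L^2+1$. Each of them is closed under taking nondegenerate grid subintervals.

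The algorithm's *advice* consists of $L$, the tables $\hat f$, the families $\mathcal D_i$, and the following data for each $i<M$:

- If $R_i$ has property (C), the interval $\lfloor Z_{R_i}(B)\rfloor$ for each $B\in\mathcal A_i$.
- Otherwise, $R_i$ has property (U). For each gate $f$ and each $\mathcal A_i$-box of grid intervals, the advice names one argument such that $\pi\circ f$ depends on no other argument on that box.

Since $\Gamma$ is fixed, the advice has length $\mathrm{poly}(L)$.

The algorithm runs through stages $i=1,\dots,M$. During stage $i$, the state is safe and all its nondegenerate intervals lie in $\mathcal D_i$. We first trim until the state is stuck. By Lemma 3, all nondegenerate intervals now lie in $\mathcal A_i$. If $i=M$, there are none, and we have a solution.

If $i<M$, call a node $v$ *live* if $B_v$ is nondegenerate and not in $\mathcal D_{i+1}$. Equivalently, $R_i$ does not contain $B_v$. If no node is live, we move to stage $i+1$. Otherwise, we perform a *joint step* that strictly shrinks the interval of every live node, and we return to trimming. There are two cases.

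*Case (C).* Let $Z_v:=Z_{R_i}(B_v)$ for every node. This set is nonempty, and it equals $B_v$ exactly when $v$ is not live. We replace each $B_v$ by $\lfloor Z_v\rfloor$.

To check safety, we verify the hypothesis of Lemma 4. It is trivial if $B_v$ is a point. Otherwise, let $z\in\prod_j Z_{u_j}$ and $w\in B_v$. By Lemma 3, $w=f_v(y)$ for some $y\in X_v$. By the definition of the center, $(z_j,y_j)\in R_i$ for all $j$. Compatibility gives $([f_v(z)]_{B_v},w)\in R_i$. As $w$ was arbitrary, $[f_v(z)]_{B_v}\in Z_v$.

*Case (U).* Let $v$ be live. By Lemma 3, $\pi\circ f_v$ is nonconstant on $X_v$. So it depends on exactly one argument $j(v)$, which the advice provides. Let $p(v)$ be the input node in that position. This node is live: otherwise $B_{p(v)}$ would lie in one class, and $\pi\circ f_v$ would be constant on $X_v$.

We look for grid intervals $B'_v\subsetneq B_v$, one for each live node, such that

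$$B'_v\text{ is safe for }v\text{ on the box }X_v\text{ with factor }j(v)\text{ replaced by }B'_{p(v)}.\tag{4}$$

Any such choice gives a safe state, because safety is preserved when input boxes shrink.

To see that a choice exists, fix all arguments of $f_v$ other than $j(v)$ at arbitrary points of their intervals, and truncate the output to $B_v$. This gives a continuous map $h_v:B_{p(v)}\to B_v$. Each component of the graph $v\mapsto p(v)$ on the live nodes is a cycle with trees attached. The composition of the maps around a cycle has a fixed point by the intermediate value theorem. Propagating this point along the cycle and the trees, we obtain points $z_v\in B_v$ with $z_v=h_v(z_{p(v)})$ for all live $v$.

Let $Z_v$ be the intersection of $B_v$ with the class of $z_v$. Since $v$ is live, $Z_v\ne B_v$. By (U) and compatibility, $[f_v(z)]_{B_v}\in Z_v$ for every $z\in X_v$ whose coordinate $j(v)$ lies in $Z_{p(v)}$. By Lemma 4, the intervals $B'_v:=\lfloor Z_v\rfloor$ satisfy (4).

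The algorithm does not need to know these particular intervals. Each constraint (4) involves only $B'_v$ and $B'_{p(v)}$, and each unknown has $O(L^2)$ possible values. In each component, we try all values for one node on the cycle and solve the remaining forest by dynamic programming. This takes time $n\cdot\mathrm{poly}(L)$.

*Running time.* Within a stage, a node that is not live never becomes live. Each joint step shortens all live intervals by at least $1/L$, so a stage has at most $L$ joint steps. Trimming until the state is stuck takes time $n\cdot\mathrm{poly}(L)$ if we re-examine a node only when its own interval or an input interval has changed. Indeed, each interval changes at most $L$ times and there are $O(n)$ wires. Including the initial rounding, the total time is $|C|\cdot\mathrm{poly}(L)$.

For fixed $\varepsilon$, both $L$ and the advice are constants, and the time is linear. For Lipschitz gates, we can take $L=O(1/\varepsilon)$. □

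*Remark* 1 (Removing the advice). If $L$ and the tables $\hat f$ can be computed from $\varepsilon$, one can try all of the finitely many candidates for the remaining advice. Each run is cut off at the time bound, and its output is tested for safety. This gives a single algorithm without advice, with running time $F(\varepsilon)\cdot|C|$ for a computable function $F$. We do not claim that $F$ is polynomial in $1/\varepsilon$.

## 5 An Explicit Criterion for Circuits With Shifts

Many models allow each node an additive constant, such as a bias or an endowment. Let $\Gamma^{\pm}$ consist of $\Gamma$ and all *shift gates* $x\mapsto[x+\zeta]$ with $\zeta\in[-1,1]$. In a circuit, $\zeta$ is a rational number given in the input. Shifts make ranges redundant, since

$$\max(x,a)=\big[[x-a]+a\big]\quad\text{and}\quad\min(x,b)=\big[[x+(1-b)]-(1-b)\big].\tag{5}$$

**Theorem 2.** *Let $\Gamma$ be a finite gate set, and consider the following conditions.*

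- **(a)** *Every gate is nondecreasing in each argument.*
- **(b)** *Every gate is nonexpansive, that is, $|f(x)-f(y)|\le\|x-y\|_\infty$ for all $x,y$.*
- **(c)** *Every gate depends on at most one argument.*

*If one of them holds, then $\varepsilon$-GCIRCUIT$(\Gamma^\pm)$ can be solved in linear time for every fixed $\varepsilon>0$. Otherwise, it is PPAD-complete for $\varepsilon\ll1$, even if all ranges are $[0,1]$.*

*Proof.* Rounding the shifts to multiples of a rational number below $\varepsilon/2$ reduces the problem to precision $\varepsilon/2$ over a finite subset of $\Gamma^\pm$. In particular, it is in PPAD.

Each of the three properties holds for shifts and truncations and passes from gates to terms. A term $N$ as in Table 1 has none of them, because $N(s,s)>t$ while $N(t,s)<s$ and $N(s,t)<s$. So if one of the conditions holds, no subset of $\Gamma^\pm$ is expressive, and Theorem 1 gives the algorithm.

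Now assume that all three conditions fail. We apply Lemma 2 to $\Gamma^\pm$, with equality as the congruence. Note that the lemma does not require a finite gate set. Since (b) fails, there are a gate $f$ and points $x,y$ with $\|x-y\|_\infty=\ell>0$ and $|f(x)-f(y)|=\lambda\ell$ for some $\lambda>1$. Let $r_0:=(\lambda-1)\ell/2$.

*Every interval of length at most $r_0$ is reachable.* Fix $c\ne d$, and let $R$ consist of the pairs $(q(c),q(d))$ for unary terms $q$. This relation is compatible. By (1) and shifting, if $(a,b)\in R$, then $R$ includes every pair $(a',b')$ with $b'-a'$ between $0$ and $b-a$. Let $E_r$ be the set of pairs at distance at most $r$. We must show that $E_{r_0}\subseteq R$.

Since (a) fails, there are a unary term $h$ and points $a<b$ with $h(a)>h(b)$. By subdividing $[a,b]$, we may assume $b-a\le|c-d|$. Then $(a,b)$ or $(b,a)$ is in $R$, and $h$ maps this pair to a pair of the opposite orientation. Hence $E_r\subseteq R$ for some $r>0$.

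Suppose that $E_r\subseteq R$ with $0<r\le r_0$. Cut the segment from $x$ to $y$ into $\lceil\ell/r\rceil$ equal pieces. The endpoints of each piece are at distance at most $r$. Across one of the pieces, $f$ changes by at least

$$\frac{\lambda\ell}{\ell/r+1}\ \ge\ \mu r,\qquad\text{where }\mu:=\frac{2\lambda}{\lambda+1}>1.$$

Applying $f$ to the endpoints of this piece in both orders gives $E_{\mu r}\subseteq R$. After finitely many repetitions, $E_{r_0}\subseteq R$.

*Some gate depends on two arguments on a box with sides at most $r_0$.* Since (c) fails, some gate $g$ depends on two arguments, WLOG the first two. Suppose that it depends on at most one argument on every such box. By subdividing, we find $a,a'$ with $|a-a'|\le r_0$ and a tuple $z$ with $g(a,z)\ne g(a',z)$. If $\|z'-z\|_\infty\le r_0$, the box spanned by $(a,z)$ and $(a',z')$ shows that $g(a,z')=g(a,z)$ and $g(a',z')=g(a',z)$. Repeating this, we see that $g$ has different constant values on the two hyperplanes where its first argument is $a$ or $a'$. By the same reasoning, $g$ is constant on a hyperplane where its second argument is fixed. That hyperplane meets both of the others, a contradiction.

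By Lemma 2, $\Gamma^\pm$ is expressive. By (5), its three terms can be written with shifts in place of truncations. The proof of Proposition 1 now applies, with the shift parameters rounded to rationals in place of the endpoints. □

For example, with shifts, the single gate $\lambda|x-y|$ is tractable for $0\le\lambda\le1/2$ and PPAD-complete for $1/2<\lambda\le1$. The gate $xy$ is tractable, while $1-xy$ is PPAD-complete. Without shifts, there are tractable gate sets outside the three classes (see Appendix A).

## 6 Consequences for Questions in Prior Work

We now relate the dichotomy to three themes from the literature: the precision needed for hardness, the tolerance of failing gates, and classifications by utility functions.

### 6.1 Chen, Deng and Teng (2009) and Rubinstein (2018)

Chen, Deng and Teng proved hardness of the standard gates at inverse-polynomial precision. Rubinstein's strengthening to constant precision required a new construction. In our model, this strengthening holds for all Lipschitz gates, under a non-uniform complexity assumption.

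**Corollary 1.** *Assume that PPAD does not have polynomial-size circuits. Let $\Gamma$ be a finite set of Lipschitz gates. If $n^{-c}$-GCIRCUIT$(\Gamma)$ is PPAD-hard for some constant $c$, then $\Gamma$ is expressive and $\varepsilon$-GCIRCUIT$(\Gamma)$ is PPAD-complete for $\varepsilon\ll1$.*

*Proof.* If $\Gamma$ were not expressive, part 2 of Theorem 1 would solve $n^{-c}$-GCIRCUIT$(\Gamma)$ in polynomial time with polynomial advice. This would give polynomial-size circuits for PPAD. So $\Gamma$ is expressive, and part 1 applies. □

Under the same assumptions, any such hardness proof can be replaced by one that uses only three acyclic gadgets of constant size.

### 6.2 Babichenko, Papadimitriou and Rubinstein (2016)

The PCP-for-PPAD conjecture of these authors implies that the standard problem stays PPAD-hard for some constant $\varepsilon$ when a small constant fraction of the gates may fail. We use only this weaker statement. A preprint by OpenAI (2026) announces a proof of the conjecture, but we keep it as a hypothesis.

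**Corollary 2.** *Assume the PCP-for-PPAD conjecture, and let $\Gamma$ be a finite expressive gate set. Then there are $\varepsilon,\delta>0$ such that it is PPAD-hard to satisfy the constraints of an $\varepsilon$-solution at a $1-\delta$ fraction of the nodes of a $\Gamma$-circuit.*

*Proof.* By Deligkas et al. (2026, Theorem 2.2), the conjecture implies that for some $\delta'>0$, it is PPAD-hard to satisfy a $1-\delta'$ fraction of the gates of a PURE-CIRCUIT instance. Their formulation uses NAND, which becomes NOR when we exchange $0$ and $1$. The reduction in Proposition 1 replaces each gate by its own set of at most $K$ nodes, for a constant $K$. A gate is satisfied whenever the constraints at all of its nodes hold. So we can take $\delta=\delta'/K$. □

### 6.3 Chen, Paparas and Yannakakis (2017)

These authors asked whether the complexity of market equilibria obeys a dichotomy in terms of the permitted utility functions. We do not resolve their question for markets, but we obtain such a dichotomy for network games with one-dimensional actions.

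Let $\mathcal U$ be a finite set of continuous utility functions $U(z;y_1,\dots,y_k)$ on unit cubes, each strictly quasi-concave in the player's own action $z$. Assume that $\mathcal U$ includes the utility $-(z-y)^2$ of a player who imitates a neighbor. In a *$\mathcal U$-game*, each player has a utility from $\mathcal U$, a list of other players as neighbors (repetitions allowed), and an action interval with rational endpoints. An *$\varepsilon$-equilibrium* is a pure action profile in which no player can gain more than $\varepsilon$ by deviating.

**Corollary 3.** *For each such $\mathcal U$, finding an $\varepsilon$-equilibrium of a $\mathcal U$-game either takes linear time for every fixed $\varepsilon>0$ or is PPAD-complete for all sufficiently small constant $\varepsilon>0$.*

*Proof.* Let $f_U(y)$ be the unique maximizer of $U(\cdot\,;y)$ on $[0,1]$. It is continuous by Berge's maximum theorem, so $\Gamma:=\{f_U:U\in\mathcal U\}$ is a gate set. By strict quasi-concavity, the best response within an interval $I$ is $[f_U(y)]_I$.

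Consider the compact set of triples $(z,y,I)$ with $z\in I$. On this set, the gain from a best response and the distance $|z-[f_U(y)]_I|$ are continuous functions with the same zeros. So each is uniformly small whenever the other is sufficiently small. Moreover, truncating an $\varepsilon$-solution to the ranges moves each value by at most $\varepsilon$. By uniform continuity, the error of the resulting assignment tends to $0$ with $\varepsilon$.

Thus approximate equilibria and approximate solutions of the corresponding $\Gamma$-circuit translate into each other, with precisions that do not depend on the instance. The circuits built in Proposition 1 correspond to games, since no node is its own input. The claim follows from Theorem 1. □

## 7 Conclusion

We have shown that every finite set of continuous gates, in circuits with node ranges, is either solvable in linear time at each fixed precision or PPAD-complete at small constant precision. The dividing line is the ability to simulate a NOR gate and two threshold gates. With shifts, the tractable cases are the nondecreasing, the nonexpansive and the one-argument gate sets.

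Two directions remain open. The first is to remove the ranges. Our criterion is no longer correct without them, even if constants are available (see Appendix B), and we do not know whether a dichotomy persists. The second is to allow set-valued gates, such as the brittle comparison gate. A classification of these gates could show whether every hard gate set has a sharp threshold in $\varepsilon$, as the standard gates do.

## Appendix

### A A Tractable Gate Set Outside the Three Classes

Let $\Gamma$ consist of the copy gate, $\min$, $\max$, $1-x$ and $[2x-1/2]$. It violates (a), (b) and (c), so it is PPAD-complete with shifts. We show that it is not expressive, and hence tractable without shifts.

Write $x\sqsubseteq y$ if $x\in\langle1/2,y\rangle$. This relation is reflexive and preserved by all five gates. It is also preserved by truncations, which are minima and maxima with constants. Suppose that $N,P,Q$ satisfy Table 1.

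- If $m\ge1/2$, then $m\sqsubseteq t$, so $Q(m)\sqsubseteq Q(t)$. Since $Q(t)>1/2$, this gives $s>Q(m)\ge1/2$. Hence $s\sqsubseteq t$ and $N(s,s)\sqsubseteq N(t,t)$. But $N(s,s)$ exceeds both $1/2$ and $N(t,t)$.
- If $m\le1/2$, then $P(m)\sqsubseteq P(s)$ gives $t<P(m)\le1/2$. Hence $N(t,t)\sqsubseteq N(s,s)$. But $N(t,t)$ is below both $1/2$ and $N(s,s)$.

Both cases are contradictory.

### B The Role of Ranges

Take continuous functions $N,P,Q$ that satisfy Table 1 for thresholds with $s\ge1/2$. Multiply each of them by $\prod_i\min(1,2x_i)$, where the $x_i$ are its arguments. Together with the copy gate, the resulting gates form an expressive set, since truncating their inputs to $[1/2,1]$ restores Table 1.

Now allow only ranges that are points or equal to $[0,1]$. Every gate returns $0$ if one of its inputs is $0$. Delete the wires that enter constant nodes, and assign $0$ to every node that can be reached from a cycle. Evaluate the remaining nodes in topological order, each to within $\varepsilon$. This gives an $\varepsilon$-solution in linear time. So, unless PPAD is solvable in polynomial time, part 1 of Theorem 1 fails if ranges are replaced by constants.
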